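# Sharp Conditions for Causal Recovery via Risk Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk Extrapolation (REx) selects the best predictor among those whose risk is the same in all training domains. Krueger et al. (2021) proved that it recovers the causal coefficients of a linear Gaussian model from three $do()$ interventions on each of the $d$ covariates. We determine which interventions REx needs. For almost all intervention values, a Hall-type counting condition on the intervention targets guarantees recovery, even when the covariates have arbitrary nonlinear mechanisms and hidden confounders. For linear predictors the condition is also necessary, provided no domain fixes all covariates at once. In the original setting, it follows that two interventions per variable suffice and that one does not. We then allow the mechanism of the target to be any polynomial of degree at most $q$ in each variable, a class with $(q+1)^d$ parameters. Any $2q+1$ distinct values per variable identify it, and no fixed choice of fewer values works for all models.

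## 1 Introduction

A predictor that uses effects of its target can be accurate during training and fail once those effects are manipulated. The causal mechanism of the target has the same error however the covariates are set. **Risk Extrapolation (REx)** (Krueger et al., 2021) makes this property a learning principle: require equal risks across the training domains, and then make the common risk small.

REx observes only one number per domain, so it is not obvious when this is enough. The main guarantee of Krueger et al. covers linear Gaussian structural equation models (SEMs) with three $do()$ interventions on every covariate. Their second theorem covers nonlinear models, but uses all possible interventions. This leaves two questions. Which collections of $do()$ interventions are enough? And can finitely many suffice in nonlinear models?

Our contributions are:

1. A counting condition on the intervention targets under which REx recovers a linear or additive mechanism for almost all intervention values. The covariates may be nonlinear and confounded (Theorem 1).
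2. A matching converse for linear predictors (Theorem 2). Without an intercept, the optimal number of domains is $2d$ for single-variable interventions, and $d+2$ once pairs are allowed and $d\ge3$ (Corollary 1).
3. The exact number, $2q+1$, of prescribed values per variable needed for polynomial mechanisms with arbitrary interactions (Theorem 3). The case $q=1$ already contains the main theorem of Krueger et al.

| Result | Mechanism of $Y$ | Mechanisms of $X$ | Interventions | Shown optimal |
|---|---|---|---|---|
| Krueger et al., Thm. 1 | linear | linear Gaussian | 3 per variable | ✗ |
| Krueger et al., Thm. 2 | homoskedastic | arbitrary | all | ✗ |
| Theorems 1 and 2 | linear | arbitrary, confounded | 2 generic per variable | ✓ |
| Theorem 1 | additive, $p_j$ features of $X_j$ | arbitrary, confounded | $p_j+1$ generic on $X_j$ | ✗ |
| Theorem 3 | degree $\le q$ in each variable | nondegenerate, confounded | $2q+1$ per variable | ✓ |

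*Table 1: Recovery guarantees for REx with $d\ge2$. The linear and additive rows have no intercept. Theorems 1 and 2 also cover intercepts and multi-variable interventions.*

## 2 Background & Related work

### 2.1 Risk extrapolation

We have $m$ training domains and a class $\mathcal F$ of predictors. The **risk** of $f$ in domain $e$ is $\mathcal R_e(f)=\mathbb E_e(Y-f(X))^2$. A predictor **equalizes risks** if $\mathcal R_1(f)=\dots=\mathcal R_m(f)$. As in Krueger et al., it **satisfies REx** if its risk is smallest among the members of $\mathcal F$ that equalize risks. Their two training objectives are

$$\mathcal R_{\text{V-REx}}=\sum_e\mathcal R_e+\beta\,\mathrm{Var}(\mathcal R_1,\dots,\mathcal R_m),\qquad \mathcal R_{\text{MM-REx}}=(1-m\lambda_{\min})\max_e\mathcal R_e+\lambda_{\min}\sum_e\mathcal R_e .$$

### 2.2 Invariance and causality

**Definitions.** In a **structural causal model (SCM)**, the real variables $Y,X_1,\dots,X_d$ are generated in some order, which the learner does not know. Each is a measurable function of the earlier variables and of an exogenous random element $N$. Different mechanisms may use the same parts of $N$, so hidden confounding is allowed. The intervention $do(X_I=v)$ replaces the mechanisms of the covariates in $I\subseteq[d]$ by the constants $v\in\mathbb R^I$.

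A **design** is a list of target sets $I_1,\dots,I_m\subseteq[d]$, with repetitions allowed. Given **values** $v_e\in\mathbb R^{I_e}$, domain $e$ is $do(X_{I_e}=v_e)$. An empty target set gives the observational domain.

**Guarantees based on equal risks.** The work closest to ours, after Krueger et al., is Eastwood et al. (2022). Their Theorem 4.4 shows that a minimal invariant-risk linear predictor is causal whenever a certain quadratic system has only the zero solution. Our Theorems 1 and 2 decide, from the targets alone, when such uniqueness is guaranteed for generic $do()$ values.

Their Appendix A.2.3 also lists a baseline domain together with one nonzero $do()$ intervention per covariate as a sufficient design. Section 3.1 shows that this design can fail when $Y$ has descendants. Their Theorem 4.4 is unaffected.

Wang et al. (2024) give nearly necessary and sufficient conditions for equal risks to identify a linear model under *additive* interventions. In that setting two domains can suffice. Their perturbations keep the edges into each covariate, whereas $do()$ interventions remove them. Rosenfeld et al. (2021) show that REx can fail in a Gaussian classification model when there are no more domains than spurious features.

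**Other criteria.** Invariant Causal Prediction (Peters et al., 2016) compares whole residual distributions and needs only one suitable intervention per variable in linear Gaussian models. Arjovsky et al. (2019) and Yin et al. (2021) use optimality conditions in each domain. Our lower bounds concern REx and do not apply to these methods. For nonlinear mechanisms, Bing et al. (2023) prove that the causal predictor is the unique minimax predictor over all $do()$ interventions on all covariates.

**Ideas we borrow.** Examining the last variable, in causal order, on which a predictor errs is the device of Peters et al. (2016) and Krueger et al. (2021). Using generic experiments to lower the dimension of a set of candidate parameters is standard in system identification; see Sontag (2002). That argument does not apply directly here, because some wrong predictors are unaffected by *every* value of a given intervention. The main work in Theorem 1 is to bound the dimension of the set of such predictors.

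## 3 Conditions for causal recovery

We assume throughout:

1. $Y=f_Y(X)+\varepsilon$, where $f_Y\in\mathcal F$ depends only on covariates generated before $Y$.
2. The noise $\varepsilon$ is a function of $N$, with mean zero and variance $\sigma^2$.
3. For each $f\in\mathcal F$, the variable $f(X)$ has a finite second moment under every $do()$ intervention, including the empty one.

Thus $f_Y$ has risk $\sigma^2$ in every domain. The zero mean is used only to determine the intercept. We sketch the proofs in this section and give them in full in the appendices.

### 3.1 One intervention per variable is not enough

Let $\varepsilon,\varepsilon_1,\varepsilon_2$ be independent standard normal variables, and set

$$Y=\varepsilon,\qquad X_1=Y+\varepsilon_1,\qquad X_2=Y-2X_1+\varepsilon_2 .$$

The causal predictor is $0$, with risk $1$. Consider $f=t(2X_1+X_2)$. In the observational domain, and under any intervention on $X_1$, it equals $t(Y+\varepsilon_2)$ and has risk $1-2t+2t^2$. Under $do(X_2=z)$ its risk is $1-4t+(8+z^2)t^2$.

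These risks agree at $t=2/(6+z^2)$, and their common value is $1-2t(1-t)<1$. So REx rejects the causal predictor for every $z$, however many interventions on $X_1$ are added. For example, $z=2$ gives the common risk $17/25$.

### 3.2 Generic intervention values

Fix $\kappa\in\{0,1\}$, which records whether an intercept is fitted. Consider the **additive class**

$$\mathcal F=\Big\{x\mapsto\kappa\theta_0+\sum_{j=1}^d\theta_j\cdot\varphi_j(x_j)\Big\},$$

where the feature maps $\varphi_j:\mathbb R\to\mathbb R^{p_j}$ are Borel. We require that $a\cdot\varphi_j$, for $a\neq0$, is not constant on any set of positive Lebesgue measure. Real-analytic features qualify if, together with the constant function, they are linearly independent. The **linear class** has $p_j=1$ and $\varphi_j(x)=x$. The theorem of Krueger et al. concerns the linear class with $\kappa=0$.

For $S\subseteq[d]$, write

$$p(S)=\sum_{j\in S}p_j,\qquad \Gamma(S)=\{e\in[m]: I_e\cap S\ne\emptyset\}.$$

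Our condition says that each group of variables is touched by more domains than it has parameters, counting the intercept:

$$|\Gamma(S)|\ge p(S)+\kappa+1\ \text{ for all nonempty }S\subseteq[d],\qquad\text{and}\qquad m\ge p([d])+\kappa+2. \tag{H}$$

It does not involve the causal graph.

**Theorem 1.** *Let $\mathcal F$ be an additive class and let the design satisfy (H). For every SCM satisfying assumptions 1–3, the following holds for Lebesgue-almost all values $(v_1,\dots,v_m)$. Every $f\in\mathcal F$ that equalizes risks has the same coefficients $\theta_1,\dots,\theta_d$ as $f_Y$, and $f_Y$ is the only predictor that satisfies REx.*

**Proof Sketch.** Call a domain *blind* to a predictor and a risk level if a set of values of positive measure gives the predictor that risk. Let $S$ be the set of variables that no blind domain targets. The causal order confines the predictor to one of countably many algebraic sets of dimension at most $p(S)+\kappa$. Each domain in $\Gamma(S)$ removes one dimension, so (H) forces $S=\emptyset$. In that case all the coefficients are causal.

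The condition cannot be weakened, even for linear Gaussian models and even though REx minimizes the common risk.

**Theorem 2.** *Let $\mathcal F$ be the linear class. Suppose that $I_e\ne[d]$ for all $e$ and that (H) fails. Then there are an acyclic linear SEM with independent Gaussian noises and a nonempty open set of values for which some $f\in\mathcal F$ equalizes risks at a level below $\sigma^2$. For these values, $f_Y$ does not satisfy REx.*

**Proof Sketch.** Hall's theorem matches a deficient set of variables to the domains that touch it. We make those variables effects of $Y$ and choose the values so that a predictor using them equalizes risks. The Jacobian of the risk equations is nonsingular, so the solution survives perturbation of the values.

The noises of the covariates in Theorem 2 may have nonzero means. The restriction $I_e\ne[d]$ is needed. For instance, with $\kappa=0$, take $d$ domains that set all of $X$ to linearly independent vectors $v_e$. The risks are $\sigma^2+(f_Y(v_e)-f(v_e))^2$, so minimizing them already recovers $f_Y$.

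**Corollary 1.** *Let $\mathcal F$ be the linear class, and let each domain target at most $k$ variables, where $1\le k<d$. The least number of domains in a design for which REx recovers $f_Y$ in every SCM, for almost all values, is*

$$\max\Big\{d+2+\kappa,\ \Big\lceil\frac{(2+\kappa)d}{k}\Big\rceil\Big\}.$$

Without an intercept, this is $2d$ for $k=1$ and $d+2$ for $k\ge2$. With an intercept and $k=1$, three interventions per variable are needed even for generic values.

### 3.3 Prescribed values and polynomial mechanisms

The exceptional values in Theorem 1 depend on the SCM. We now ask for values that work in all models at once, and we allow interactions between the causes of $Y$.

Let $\mathcal F_q$, for $q\ge1$, be the class of polynomials of degree at most $q$ in each variable. Call an SCM **nondegenerate** if no nonzero polynomial in $X$ vanishes almost surely in the observational domain. This holds whenever $X$ has a density.

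**Theorem 3.** *Let $\mathcal F=\mathcal F_q$.*

*(i) Suppose the training domains include $do(X_j=x)$ for $2q+1$ distinct values $x$, for each $j$. In every nondegenerate SCM satisfying assumptions 1–3, a predictor that equalizes risks differs from $f_Y$ by a constant, and $f_Y$ is the only predictor that satisfies REx.*

*(ii) Suppose $d\ge2$, each domain targets at most one variable, and some variable is set to at most $2q$ distinct values. Then there is a nondegenerate SCM with independent noises in which some $f\in\mathcal F_q$ has risk $\sigma^2-1$ in every training domain. For $q=1$, the SCM can be taken linear Gaussian, and $f$ linear without intercept.*

**Proof Sketch.** For (i), intervene on the last variable that appears in $f_Y-f$. The risk is a nonconstant polynomial of degree at most $2q$ in the value. For (ii), a Hermite expansion produces a model and a predictor whose risk under $do(X_j=x)$ is $\sigma^2-1+\prod_{i=1}^{2q}(x-x_i)$, for any prescribed $x_1,\dots,x_{2q}$.

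**Remark.** The class $\mathcal F_q$ has $(q+1)^d$ parameters, yet $(2q+1)d$ risks suffice. In particular, the $3d$ interventions of Krueger et al. identify every multilinear mechanism, with its $2^d$ coefficients.

The guarantees pass to the training objectives. Eastwood et al. (2022) prove a related limit for their quantile objective.

**Proposition 1.** *Whenever the conclusion of Theorem 1 or Theorem 3(i) holds, the global minimizers of V-REx and MM-REx converge to $f_Y$ as $\beta\to\infty$ and $\lambda_{\min}\to-\infty$, respectively.*

## 4 Conclusion

For linear predictors, a counting condition on the intervention targets decides whether REx generically recovers the causal mechanism. Nonlinearity and confounding among the covariates do not increase the number of domains required. For polynomial mechanisms, that number stays linear in $d$ even though the number of parameters is exponential.

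Our results concern population risks under squared loss. We have not determined whether (H) is necessary when a variable has several features, or how many samples each domain needs.

## References

- Arjovsky, M., Bottou, L., Gulrajani, I., and Lopez-Paz, D. Invariant risk minimization. arXiv:1907.02893, 2019.
- Bing, S., Wahl, J., Ninad, U., and Runge, J. Invariance & causal representation learning: Prospects and limitations. arXiv:2312.03580, 2023.
- Eastwood, C., Robey, A., Singh, S., von Kügelgen, J., Hassani, H., Pappas, G. J., and Schölkopf, B. Probable domain generalization via quantile risk minimization. *NeurIPS*, 2022. arXiv:2207.09944.
- Hall, P. On representatives of subsets. *J. London Math. Soc.* 10, 1935.
- Hartshorne, R. *Algebraic Geometry*. Springer, 1977.
- Kechris, A. S. *Classical Descriptive Set Theory*. Springer, 1995.
- Krueger, D., Caballero, E., Jacobsen, J.-H., Zhang, A., Binas, J., Zhang, D., Le Priol, R., and Courville, A. Out-of-distribution generalization via risk extrapolation. *ICML*, 2021. arXiv:2003.00688.
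- Peters, J., Bühlmann, P., and Meinshausen, N. Causal inference by using invariant prediction: Identification and confidence intervals. *J. R. Stat. Soc. B* 78, 2016.
- Rosenfeld, E., Ravikumar, P., and Risteski, A. The risks of invariant risk minimization. *ICLR*, 2021. arXiv:2010.05761.
- Sontag, E. D. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
- Wang, Z., Hu, Y., Bühlmann, P., and Guo, Z. Causal invariance learning via efficient optimization of a nonconvex objective. arXiv:2412.11850, 2024.
- Yin, M., Wang, Y., and Blei, D. M. Optimization-based causal estimation from heterogeneous environments. arXiv:2109.11990, 2021.

# Appendices

## A Appendix overview

Appendix B proves Theorem 1, Appendix C proves Theorem 2 and Corollary 1, Appendix D proves Theorem 3, and Appendix E proves Proposition 1. We use the following standard facts.

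- **Dimension** (Hartshorne, 1977, Chapter I). A complex algebraic set has finitely many irreducible components. A proper algebraic subset of an irreducible set has smaller dimension, where $\dim\emptyset=-1$. If an irreducible set of dimension $r$ meets a linear subspace of codimension $c$, the intersection has dimension at least $r-c$ (Proposition I.7.1). The components of a cone are cones, and so contain $0$.
- **Measurability** (Kechris, 1995, Theorem 21.10). A coordinate projection of a Borel subset of Euclidean space is Lebesgue measurable.
- **Matching** (Hall, 1935). If each subset of one side of a finite bipartite graph has at least as many neighbors as elements, then some matching covers that side.

## B Proof of Theorem 1

Condition (H) is unchanged by relabeling, so number the covariates in causal order. Put $n=p([d])+\kappa$. Write

$$f_Y-f=g_\alpha,\qquad g_\alpha(x)=\alpha_0+\sum_{j=1}^d\alpha_j\cdot\varphi_j(x_j),\qquad\alpha\in\mathbb R^n,$$

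where $\alpha_0$ is absent if $\kappa=0$. For $v\in\mathbb R^{I_e}$ and $z=(\alpha,\rho)$, define

$$P_e(v;z)=\mathbb E_{do(X_{I_e}=v)}\big(\varepsilon+g_\alpha(X)\big)^2-\rho .$$

Then $f$ equalizes risks at level $\rho$ exactly when $P_e(v_e;z)=0$ for all $e$.

Let $\mathcal P$ be the finite-dimensional space of real polynomials in $z$ of degree at most two. By Fubini's theorem, $v\mapsto P_e(v;\cdot)$ is a Borel map into $\mathcal P$. We evaluate these polynomials at complex points $z\in\mathbb C^{n+1}$, so squares are taken without conjugation.

Give $\mathbb R^{I_e}$ the standard Gaussian measure, which has the same null sets as Lebesgue measure. If $I_e=\emptyset$, it is a point mass. Say that $e$ is **blind** to $z$ if $\{v:P_e(v;z)=0\}$ has positive measure. For $A\subseteq\mathbb R^{I_e}$, define the algebraic set

$$Z_e(A)=\{z\in\mathbb C^{n+1}:P_e(v;z)=0\text{ for all }v\in A\}.$$

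**Lemma 1.** *For each $e$ there is a countable family $\mathcal A_e$ of Borel sets of positive measure such that $e$ is blind to $z$ if and only if $z\in Z_e(A)$ for some $A\in\mathcal A_e$.*

*Proof.* For a linear subspace $L\subseteq\mathcal P$, let $A(L)=\{v:P_e(v;\cdot)\in L\}$. Call $L$ heavy if $A(L)$ has positive measure. Since $\mathcal P$ has finite dimension, each heavy subspace contains a minimal heavy subspace.

If $L\neq L'$ are both minimal heavy, then $L\cap L'$ is not heavy, so $A(L)\cap A(L')$ is null. A probability space has only countably many sets of positive measure in any family with pairwise null intersections. Hence $\mathcal A_e=\{A(L):L\text{ minimal heavy}\}$ is countable.

If $e$ is blind to $z$, then $\{P\in\mathcal P:P(z)=0\}$ is heavy. It contains a minimal heavy $L$, and then $z\in Z_e(A(L))$. The converse is immediate. ∎

**Lemma 2.** *Let $T\subseteq[m]$ be nonempty, and let $A_e$ be a Borel set of positive measure for each $e\in T$. Put*

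$$S=[d]\setminus\bigcup_{e\in T}I_e,\qquad W=\bigcap_{e\in T}Z_e(A_e).$$

*Then $\dim W\le p(S)+\kappa$. If $S=\emptyset$, every point of $W$ has $\alpha_1=\dots=\alpha_d=0$.*

*Proof.* Consider the quadratic forms

$$Q_e(v;t,\alpha)=\mathbb E_{do(X_{I_e}=v)}\big(t\varepsilon+g_\alpha(X)\big)^2 .$$

Let $C$ be the set of $(t,\alpha)\in\mathbb C^{n+1}$ such that, for every $e\in T$, the function $Q_e(\cdot\,;t,\alpha)$ is constant on $A_e$. It is defined by homogeneous equations, so it is an algebraic cone.

*Claim: if $(t,\alpha)\in C$ and $\alpha_j=0$ for all $j\in S$, then $\alpha_j=0$ for all $j\in[d]$.*

Suppose not, and let $j\in[d]$ be the largest index with $\alpha_j\ne0$. Then $j\in I_e$ for some $e\in T$. By Fubini's theorem, we can fix the other coordinates of $v$ so that the set $A'$ of $j$-th coordinates $x$ with $v\in A_e$ has positive measure. By the causal order, the random variable

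$$\xi=t\varepsilon+\alpha_0+\sum_{1\le i<j}\alpha_i\cdot\varphi_i(X_i)$$

does not depend on $x$. With $w(x)=\alpha_j\cdot\varphi_j(x)$, we have

$$Q_e=w(x)^2+2w(x)\,\mathbb E\xi+\mathbb E\xi^2 .$$

This is constant on $A'$, so $w$ takes at most two values there. Hence $w$ is constant on a set of positive measure. Applying the condition on $\varphi_j$ to the real and imaginary parts of $\alpha_j$ gives $\alpha_j=0$. This contradiction proves the claim.

By the claim, $C$ meets the subspace $\{t=0,\ \alpha_0=0,\ \alpha_j=0\text{ for }j\in S\}$ only at the origin. That subspace has codimension $p(S)+\kappa+1$, and every component of $C$ contains the origin. Therefore $\dim C\le p(S)+\kappa+1$.

The slice $C\cap\{t=1\}$ omits the origin, so it meets each component in a proper algebraic subset. Its dimension is thus at most $p(S)+\kappa$.

If $(\alpha,\rho)\in W$, then $(1,\alpha)\in C$. Moreover $\rho=Q_e(v;1,\alpha)$ for any fixed $e\in T$ and $v\in A_e$. So $W$ lies in the graph of a polynomial over the slice, which gives the dimension bound. The last assertion is the claim with $S=\emptyset$ and $t=1$. ∎

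**Lemma 3.** *Let $V\subseteq\mathbb C^{n+1}$ be algebraic, and let $D\subseteq[m]$ satisfy $|D|>\dim V$. For almost all $(v_e)_{e\in D}$, the following holds: if $z\in V$ and $P_e(v_e;z)=0$ for all $e\in D$, then some $e\in D$ is blind to $z$.*

*Proof.* By Lemma 1, the points to which a given domain is blind form a Borel set. So the values for which the assertion fails form a projection of a Borel set, which is measurable. We show that this bad set is null by induction on $|D|$.

If $D$ is empty, so is $V$. Otherwise we may assume that $V$ is nonempty and irreducible, and we pick $e\in D$. If $P_e(v;\cdot)$ vanishes on $V$ for a set of $v$ of positive measure, then $e$ is blind to every point of $V$, and the bad set is empty.

In the remaining case, $V'=V\cap\{P_e(v_e;\cdot)=0\}$ has smaller dimension than $V$ for almost every $v_e$. The section of the bad set at such a $v_e$ lies in the bad set for $(V',D\setminus\{e\})$, which is null by induction. Fubini's theorem completes the step. ∎

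**Proof of Theorem 1.** Apply Lemma 3 to the following pairs $(V,D)$:

- the pair $(\mathbb C^{n+1},[m])$;
- each pair $(W,\Gamma(S))$ arising in Lemma 2 from a nonempty $T$ and sets $A_e\in\mathcal A_e$, for which $S\ne\emptyset$.

By (H) and Lemma 2, each pair satisfies $|D|>\dim V$. There are countably many pairs, and they do not depend on the values. So almost all $(v_1,\dots,v_m)$ satisfy the conclusion of Lemma 3 for all of them at once. Fix such values.

Suppose $P_e(v_e;z)=0$ for all $e$, and let $T$ be the set of domains blind to $z$. The first pair shows that $T\ne\emptyset$. By Lemma 1, $z$ lies in $W=\bigcap_{e\in T}Z_e(A_e)$ for some $A_e\in\mathcal A_e$.

Let $S=[d]\setminus\bigcup_{e\in T}I_e$. If $S$ were nonempty, the pair $(W,\Gamma(S))$ would give a blind domain that targets a variable in $S$, contrary to the definition of $S$. So $S=\emptyset$, and Lemma 2 gives $\alpha_1=\dots=\alpha_d=0$.

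If $\kappa=0$, this means $f=f_Y$. If $\kappa=1$, the common risk is $\sigma^2+\alpha_0^2$, which is smallest exactly when $f=f_Y$. ∎

## C Proofs of Theorem 2 and Corollary 1

### C.1 Proof of Theorem 2

In this proof, $\varepsilon,\varepsilon_1,\dots,\varepsilon_d$ are independent standard normal variables and $Y=\varepsilon$. Thus $f_Y=0$ and $\sigma^2=1$.

If some $X_j$ is never targeted, take $X_j=Y+\varepsilon_j$ and $X_i=\varepsilon_i$ for $i\ne j$. Then $X_j/2$ has risk $1/2$ in every domain. So assume that every variable is targeted.

**Step 1: a matching.** We choose a nonempty set $S\subseteq[d]$, a reference target set $I_0$, and a set $D$ of domains. In two cases we also choose an extra domain $*$. Use the first case that applies.

1. *Some nonempty $S$ has $|\Gamma(S)|\le|S|$.* Take a minimal such $S$. Then $|\Gamma(S)|=|S|$: for a singleton this holds because every variable is targeted, and otherwise because $|\Gamma(S\setminus\{j\})|\ge|S|$ for $j\in S$. Put $D=\Gamma(S)$ and $I_0=\emptyset$.
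2. *$m=d+1$.* Put $S=[d]$. Take any domain as the reference, with target set $I_0$, and let $D$ consist of the others.
3. *Some nonempty $S$ has $|\Gamma(S)|=|S|+1$.* Choose $*\in\Gamma(S)$, and put $D=\Gamma(S)\setminus\{*\}$ and $I_0=\emptyset$.
4. *$m=d+2$.* Put $S=[d]$. Take any domain as the reference, with target set $I_0$. Let $*$ be a domain that targets a variable outside $I_0$, and let $D$ consist of the remaining domains.

If case 1 does not apply, then $m\ge d+1$. Since (H) fails, one of the four cases therefore applies, and cases 3 and 4 are reached only if $\kappa=1$.

In each case $|D|=|S|$. Also, each subset of $S$ is touched by at least as many domains of $D$ as it has elements. This follows from minimality in case 1, from the failure of case 1 in cases 2 and 3, and from the failure of cases 1 and 3 in case 4. Hall's theorem gives a bijection $\pi:D\to S$ with $\pi(e)\in I_e$.

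Choose $j_0\in S\setminus I_0$. If $*$ is present, choose $j_0$ in $I_*$ as well, and put $\pi(*)=j_0$. Let $D^+$ be $D$ together with $*$, if present. The index $0$ denotes the reference, which in cases 1 and 3 is the observational distribution, whether or not it is a training domain.

**Step 2: the model.** Put $s=|S|$ and $U=[d]\setminus S$. For positive constants $c_j,M,\tau$ to be chosen, define

$$X_k=Y+\varepsilon_k\quad(k\in U),\qquad X_j=c_jY-\sum_{k\in U}X_k+\frac{M}{s\tau}+\varepsilon_j\quad(j\in S).$$

Let $H_j=X_j+\sum_{k\in U}X_k$. For $u\in\mathbb R^S$ with average $\bar u$, and $b\in\mathbb R$, consider the predictor

$$f_{u,b}=\tau^2\sum_{j\in S}u_jH_j+\tau M(b-\bar u).$$

It has no intercept when $b=\bar u$.

A domain that does not touch $S$ leaves $(Y,(H_j)_{j\in S})$ unchanged, whatever its values. So in all four cases, $f_{u,b}$ equalizes risks as soon as $\mathcal R_e=\mathcal R_0$ for all $e\in D^+$.

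We fix base values as follows. Targeted variables in $U$ are set to $0$, and targeted variables in $S$ are set to $M/(s\tau)$. In each domain $e\in D^+$, we then add $\delta_e/\tau$ to the value of $X_{\pi(e)}$, where $\delta_e$ is chosen below.

At these values, $f_{u,b}$ has mean $\tau(Mb+\delta_eu_{\pi(e)})$ in domain $e$. Hence

$$\mathcal R_e(f_{u,b})=1+\tau^2\Big[(Mb+\delta_eu_{\pi(e)})^2-2\ell_e(u)\Big]+\tau^4V_e(u), \tag{1}$$

where

$$\ell_e(u)=\mathrm{Cov}_e\Big(Y,\sum_ju_jH_j\Big)=\sum_{j\in S\setminus I_e}c_ju_j+|U\setminus I_e|\sum_{j\in S\cap I_e}u_j$$

and $V_e(u)=\mathrm{Var}_e(\sum_ju_jH_j)$. Neither $\ell_e$ nor $V_e$ depends on $M$, $\tau$ or the values. Formula (1) also holds for $e=0$, with the term $\delta_eu_{\pi(e)}$ omitted.

Since $I_e\neq[d]$, we have $\ell_e(\mathbf 1)>0$ for every $e$. Put $\Delta_e=\ell_e(\mathbf 1)-\ell_0(\mathbf 1)$. The coefficient of $c_{j_0}$ in $\Delta_e$ is $-1$ if $j_0\in I_e$, and $0$ otherwise. Take $c_j=1$ for $j\ne j_0$, and take $c_{j_0}$ so large that

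$$\sum_{e\in D}\Delta_e<0,\qquad\text{and}\qquad\Delta_*<0\ \text{ if $*$ is present}. \tag{2}$$

**Step 3: a nonsingular solution of the limiting equations.** For $e\in D^+$, let

$$F_e(u,b)=\tfrac12(Mb+\delta_eu_{\pi(e)})^2-\tfrac12M^2b^2-\ell_e(u)+\ell_0(u).$$

Consider the equations $F_e=0$ for $e\in D^+$, together with $b-\bar u=0$ if $*$ is absent. These are $s+1$ equations in $s+1$ unknowns.

Let $M_{\min}=\big(\max_{e\in D^+}(-2\Delta_e)\big)^{1/2}$, which is positive by (2). For $M>M_{\min}$, put

$$\delta_e=-M-\sqrt{M^2+2\Delta_e}\quad(e\in D),\qquad\delta_*=-M+\sqrt{M^2+2\Delta_*}.$$

Then $(M+\delta_e)^2=M^2+2\Delta_e$, so $(u,b)=(\mathbf 1,1)$ is a solution. Writing $\mathbf e_j$ for the unit vectors of $\mathbb R^S$, the gradient at this point is

$$\nabla F_e=\Big((M+\delta_e)\delta_e\,\mathbf e_{\pi(e)}-\nabla(\ell_e-\ell_0),\ \ M\delta_e\Big).$$

Its entries sum to $(M+\delta_e)^2-M^2-\Delta_e=\Delta_e$. As $M\to\infty$,

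$$\nabla F_e=2M^2(\mathbf e_{\pi(e)},-1)+O(1)\quad(e\in D),\qquad\nabla F_*=O(1).$$

If $*$ is present, let $w=\nabla F_*$. Otherwise let

$$w=\frac1s\sum_{e\in D}\nabla F_e+2M^2\,\nabla(b-\bar u),$$

in which the terms of order $M^2$ cancel because $\pi$ is a bijection. In both cases $w$ lies in the row space of the Jacobian and is $O(1)$. By (2), its entries sum to a negative number $\omega$ that does not depend on $M$.

The matrix with rows $(\mathbf e_j,-1)$ for $j\in S$, followed by $w$, has determinant $\omega$. To see this, add all the other columns to the last one. Hence the matrix with rows $\nabla F_e/(2M^2)$ for $e\in D$, followed by $w$, has determinant $\pm\omega+O(M^{-2})$. So the Jacobian is nonsingular for large $M$.

The Jacobian determinant is real-analytic in $M$ on $(M_{\min},\infty)$, so its zeros are isolated. Since every $\ell_e(\mathbf 1)$ is positive, $M_{\min}^2<2\ell_0(\mathbf 1)$. We can therefore fix $M>M_{\min}$ such that the Jacobian is nonsingular and

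$$M^2<2\ell_0(\mathbf 1). \tag{3}$$

**Step 4: perturbation.** By (1),

$$\frac{\mathcal R_e-\mathcal R_0}{2\tau^2}=F_e+\frac{\tau^2}{2}(V_e-V_0).$$

Consider the equations $\mathcal R_e=\mathcal R_0$ for $e\in D^+$, with $b=\bar u$ if $*$ is absent. For small $\tau>0$, the implicit function theorem gives a solution with nonsingular Jacobian, which tends to $(\mathbf 1,1)$ as $\tau\to0$. Its common risk is

$$1+\tau^2\big(M^2-2\ell_0(\mathbf 1)+o(1)\big),$$

and this is less than $1$ for small $\tau$, by (3).

Fix such a $\tau$, which fixes the SEM. The risks are polynomials in $(u,b)$ and the intervention values. A second application of the implicit function theorem, with the values as parameters, gives a solution of risk less than $1$ for all values near the base values. The resulting predictor belongs to $\mathcal F$, because it can have an intercept only if $*$ is present, and then $\kappa=1$. ∎

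### C.2 Proof of Corollary 1

Since $k<d$, Theorems 1 and 2 show that a design has the required property exactly when it satisfies (H). That condition requires $m\ge d+2+\kappa$. It also requires each variable to be targeted at least $2+\kappa$ times, so $km\ge(2+\kappa)d$. It remains to attain the bound.

If $k=1$, target each variable $2+\kappa$ times. Then $|\Gamma(S)|=(2+\kappa)|S|$, and (H) holds because $d\ge2$.

If $k\ge2+\kappa$, target $X_j$ in domains $j,\dots,j+1+\kappa$, and add an observational domain. There are $d+2+\kappa$ domains. The set $\Gamma(S)$ contains the indices in $S$ and the $1+\kappa$ indices after $\max S$, so (H) holds.

The remaining case is $k=2$, $\kappa=1$, $d\ge3$. As target sets, take the edges of a cycle on $[d]$, together with a partition of $[d]$ into pairs and at most one singleton. This gives $\lceil3d/2\rceil$ domains. Each variable is targeted three times, and each pair occurs at most twice. Hence $|\Gamma(S)|\ge3$ if $|S|=1$, and $|\Gamma(S)|\ge4$ if $|S|=2$. For $|S|\ge3$ we have $|\Gamma(S)|\ge\lceil3|S|/2\rceil\ge|S|+2$. If there are fewer than $d+3$ domains, add observational ones. ∎

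## D Proof of Theorem 3

**Part (i).** Number the covariates in causal order. Suppose that $g=f_Y-f$ is not constant, and let $j$ be the largest index of a variable that appears in it. Write

$$g(x)=\sum_{i=0}^ra_i(x_1,\dots,x_{j-1})\,x_j^i,\qquad1\le r\le q,\quad a_r\ne0 .$$

Under $do(X_j=x)$, the vector $(\varepsilon,X_1,\dots,X_{j-1})$ has its observational law. The risk is therefore

$$\mathbb E\Big(\varepsilon+\sum_{i=0}^ra_i(X_1,\dots,X_{j-1})\,x^i\Big)^2,$$

which is a polynomial in $x$. Its coefficient of $x^{2r}$ is $\mathbb E\,a_r(X_1,\dots,X_{j-1})^2$, and this is positive by nondegeneracy. A polynomial of degree $2r\in[2,2q]$ cannot take the same value at $2q+1$ points, so $f$ does not equalize risks.

Thus a predictor that equalizes risks has the form $f_Y+c$. Its risk is $\sigma^2+c^2$, so REx selects $c=0$.

**Part (ii).** Let $X_j$ be the variable with at most $2q$ values. Extend its set of values to distinct numbers $x_1,\dots,x_{2q}$, and put $\Pi(x)=\prod_i(x-x_i)$. Let $W$ be standard normal.

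*Matching the terms of high degree.* The operator $(TP)(x)=\mathbb E P(x-W)$ preserves the degree and leading coefficient of a polynomial, so it is invertible. Hence $T^{-1}\Pi$ is monic of degree $2q$. Matching coefficients from degree $2q-1$ down to degree $q$ gives a monic real polynomial $G$ of degree $q$ with $\deg(T^{-1}\Pi-G^2)\le q-1$. Applying $T$ shows that $\Pi-T(G^2)$ also has degree at most $q-1$.

*Matching the terms of low degree.* Let $\mathrm{He}_i$ denote the probabilists' Hermite polynomials. Gaussian integration by parts gives

$$\mathbb E\big[\mathrm{He}_i(W)\,G(x-W)\big]=(-1)^i\,(TG^{(i)})(x),$$

which has degree exactly $q-i$. For $i=1,\dots,q$, these polynomials form a basis of the polynomials of degree at most $q-1$. So some $h\in\mathrm{span}(\mathrm{He}_1,\dots,\mathrm{He}_q)$ satisfies

$$2\,\mathbb E\big[h(W)G(x-W)\big]=\Pi(x)-T(G^2)(x)-1 .$$

Let $Y=h(W)+\zeta$, where $\zeta$ is an independent standard normal variable. Then $\mathbb EY=0$. With $\sigma^2=\mathbb EY^2$, we obtain

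$$\mathbb E\big(Y+G(x-W)\big)^2=\sigma^2-1+\Pi(x)\qquad\text{for all }x. \tag{4}$$

*The SCM.* Let $K(y,\cdot)$ be the conditional quantile function of $W$ given $Y=y$, and choose $k\ne j$. Take independent noises: $\varepsilon$ with the law of $Y$ above, and $N_k,N_j$ uniform on $(0,1)$. Define

$$Y=\varepsilon,\qquad X_k=K(Y,N_k),\qquad X_j=X_k+x_1-K(Y,N_j).$$

Let the other covariates be independent standard normal variables. Here $f_Y=0$, and both $(Y,K(Y,N_k))$ and $(Y,K(Y,N_j))$ have the law of $(Y,W)$. All moments are therefore finite under every intervention. Given $Y$, the variables $K(Y,N_k)$ and $K(Y,N_j)$ are independent and have densities. So $X$ has a density, and the SCM is nondegenerate.

Take $f=-G(X_j-X_k)$, which belongs to $\mathcal F_q$. Under $do(X_j=x_i)$, its risk is $\sigma^2-1$ by (4). In any training domain that does not target $X_j$, we have $X_j-X_k=x_1-K(Y,N_j)$. Equation (4) at $x=x_1$ then gives the risk $\sigma^2-1$ again.

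For $q=1$, the pair $(Y,W)$ is jointly Gaussian, so each $K(Y,\cdot)$ term is a multiple of $Y$ plus independent Gaussian noise. Write $G(x)=x+g_0$, and replace the two mechanisms by

$$X_k=K(Y,N_k)-g_0,\qquad X_j=X_k+g_0+x_1-K(Y,N_j).$$

This is a linear Gaussian SEM, and the predictor $X_k-X_j$ has the same residuals as before. ∎

## E Proof of Proposition 1

Suppose that $g\in\mathcal F$ vanishes almost surely in every training domain. Then $f_Y+g$ equalizes risks, so $g$ is constant, and hence $g=0$. It follows that the average risk $\bar{\mathcal R}$ is a quadratic function with positive definite Hessian on the finite-dimensional space $\mathcal F$. Its sublevel sets are compact.

Up to a positive factor, both objectives have the form $\bar{\mathcal R}+\gamma J$:

- for V-REx, $J$ is the variance of the risks and $\gamma=\beta/m$;
- for MM-REx, $J=\max_e\mathcal R_e-\bar{\mathcal R}$ and $\gamma=1-m\lambda_{\min}$.

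In both cases $J$ is continuous and nonnegative, and it vanishes exactly when the risks are equal. So minimizers exist for $\gamma>0$. Comparison with $f_Y$ shows that they satisfy $\bar{\mathcal R}\le\sigma^2$ and $J\le\sigma^2/\gamma$.

The minimizers thus stay in a compact set. Each of their limit points as $\gamma\to\infty$ equalizes risks at a level of at most $\sigma^2$, and the only such predictor is $f_Y$. ∎
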